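# A time-reversal proof of the tradeoff between sensory capacity and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartich, Barato and Seifert found that a sensor in a stationary bipartite Markov process has efficiency at most 1/2 whenever its sensory capacity is 1. Their argument adds a fictitious memory whose existence is assumed. We give a short proof that needs no such memory. Reversing time lowers the transfer entropy rate by the learning rate, and it lowers the entropy production of the sensor by twice the learning rate. At capacity 1 the reversed sensor therefore ignores the signal, and the ordinary second law for a Markov chain gives the tradeoff. The bound is proved for every finite system. The argument also covers countable systems under a summability condition, and Langevin equations with independent additive noises under smoothness and moment conditions.

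## I. Introduction

Stochastic thermodynamics describes a sensor that tracks a fluctuating signal by three rates. The learning rate $l$, or information flow, measures how fast the state of the sensor gains information about the signal [2–4]. The transfer entropy rate $\mathcal T$ does the same for the whole trajectory of the sensor [5,6]. The entropy production $\sigma$ of the sensor measures its dissipation.

Hartich, Barato and Seifert [1] compared the sensory capacity $C=l/\mathcal T$ with the efficiency $\eta=l/\sigma$. Their main result is that $C=1$ implies $\eta\le 1/2$ in the steady state of a bipartite process.

Their proof assumes that one can attach a memory which holds everything the sensor trajectory says about the signal. They show that a memory leaves $\mathcal T$ unchanged, and they apply the inequality $l\le\mathcal T$ of [6] to the enlarged sensor. The equality case of a log sum inequality then makes the sensor state a sufficient statistic. Sufficiency forces $l$ to equal an upper bound $\overline{\mathcal T}$ on $\mathcal T$, and a second log sum inequality fixes the form of the rates. Matsumoto and Sagawa [7] derived $l=\mathcal T=\overline{\mathcal T}$ from sufficiency in greater generality, but they refer to [1] for the converse and for the tradeoff.

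In this paper we run the process backward instead. Marking the reversed process by a dagger, we show that

$$
\mathcal T^\dagger=\mathcal T-l,\qquad \sigma^\dagger=\sigma-2l .
$$

The tradeoff thus says that $\mathcal T^\dagger=0$ implies $\sigma^\dagger\ge0$, which is the second law for a sensor that does not respond to the signal. The proof uses no memory, no sufficient statistic and no bound $\overline{\mathcal T}$. The inequality $l\le\mathcal T$ comes out as a by-product.

Several ingredients have earlier sources. The backward transfer entropy is due to Ito [8]. The relation between information flow and the difference of forward and backward transfer entropies appears in [8,9], and a single-step version is Eq. (32) of [7]. We therefore do not claim the first identity as new, although we derive it in full. Mitter and Newton [10] studied a signal and its optimal filter under time reversal. Autonomy of a component in reversed time is a classical lumpability condition [11]. The contribution here is to reduce the tradeoff to the second law by pairing the two identities.

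Section II gives the definitions for finite systems. The two identities are derived in Sec. III, and the tradeoff is proved in Sec. IV. Section V concludes. The main text is complete for finite systems. Appendices A and B extend it to countable systems and to Langevin equations, under the conditions stated there.

## II. Bipartite processes and measures of sensor performance

### A. Signal and sensor

The signal $x$ and the sensor $y$ take finitely many values. The signal jumps from $x$ to $x'$ at rate $w^{xx'}$, the sensor jumps from $y$ to $y'$ at rate $w^x_{yy'}$, and they never jump together. The process is stationary, with distribution $P(x,y)$. States of probability zero are discarded.

We take the signal to be irreducible, and we remove this restriction from the bound at the end of Sec. IV B. The signal can then reach any state while the sensor waits, so $P(x,y)>0$ for all $x$ and $y$.

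Let $f$ be a quantity attached to a sensor jump $(x,y)\to(x,y')$, possibly depending on the earlier trajectory. The mean sum of $f$ over sensor jumps, per unit time, is

$$
\langle f\rangle\equiv \mathbb E\sum_{y'}w^{x_t}_{y_ty'}\,f. \tag{1}
$$

Here and below, sums over $y'$ omit the current sensor state. If $f$ depends only on $x,y,y'$, then $\langle f\rangle=\sum_{x,y,y'}P(x,y)w^x_{yy'}f$. Each sensor state is entered as often as it is left, so

$$
\Big\langle\ln\frac{P(y')}{P(y)}\Big\rangle=0. \tag{2}
$$

### B. Learning rate, entropy production and efficiency

We write $H$ for Shannon entropy and $I$ for mutual information. The learning rate is

$$
l\equiv\lim_{dt\to0}\frac{H[x_t|y_t]-H[x_t|y_{t+dt}]}{dt}=\Big\langle\ln\frac{P(x,y')}{P(x,y)}\Big\rangle . \tag{3}
$$

The second form follows by differentiating $H[x_t,y_{t+dt}]$ with the master equation, since $H[y_t]$ is constant.

The entropy production of the sensor and the efficiency are

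$$
\sigma\equiv\Big\langle\ln\frac{w^x_{yy'}}{w^x_{y'y}}\Big\rangle,\qquad \eta\equiv\frac l\sigma . \tag{4}
$$

A sensor jump with no reverse gives $\sigma=\infty$ and $\eta=0$. We may therefore assume that $\sigma$ is finite wherever it appears.

Let $j_{yy'}\equiv\sum_xP(x,y)w^x_{yy'}$ be the flux from $y$ to $y'$, and let $\overline w_{yy'}\equiv j_{yy'}/P(y)$. By Eq. (2), the coarse-grained entropy production satisfies

$$
\tilde\sigma\equiv\Big\langle\ln\frac{\overline w_{yy'}}{\overline w_{y'y}}\Big\rangle
=\Big\langle\ln\frac{j_{yy'}}{j_{y'y}}\Big\rangle
=\frac12\sum_{y,y'}(j_{yy'}-j_{y'y})\ln\frac{j_{yy'}}{j_{y'y}}\ge0 . \tag{5}
$$

This is the second law for a Markov chain with rates $\overline w$.

### C. Transfer entropy rate and sensory capacity

Let $Y_t\equiv\{y_s\}_{s\le t}$ be the past of the sensor. Given $Y_t$, the distribution of the signal and the rate of a jump to $y'$ are

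$$
\pi(x)\equiv\mathcal P(x_t=x|Y_t),\qquad \lambda_{y'}\equiv\sum_x\pi(x)\,w^x_{y_ty'} . \tag{6}
$$

The transfer entropy rate is

$$
\mathcal T\equiv\lim_{dt\to0}\frac{I[y_{t+dt}{:}x_t|Y_t]}{dt}=\Big\langle\ln\frac{w^x_{yy'}}{\lambda_{y'}}\Big\rangle . \tag{7}
$$

To obtain the second form [12], insert the jump probabilities $w^x_{yy'}dt+O(dt^2)$ and $\lambda_{y'}dt+O(dt^2)$. The outcome $y_{t+dt}=y_t$ contributes only $O(dt^2)$ on average. For $\mathcal T>0$ the sensory capacity is $C\equiv l/\mathcal T$.

We need two standard ways of reading Eq. (7). First, with $\phi(u)\equiv u\ln u$,

$$
\mathcal T=\mathbb E\sum_{y'}\Big[\sum_x\pi(x)\,\phi(w^x_{y_ty'})-\phi(\lambda_{y'})\Big]\ge0 . \tag{8}
$$

Since $\phi$ is strictly convex, $\mathcal T=0$ holds exactly when, almost surely, all $x$ with $\pi(x)>0$ give the same rates $w^x_{y_ty'}$.

Second, a sensor trajectory on $[0,t]$ is a list of states and jump times. Its probability density has the usual form of a survival factor times the rates just before the jumps [12,13],

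$$
p=P(y_0)\,\exp\Big(-\int_0^t ds\sum_{y'}\lambda_{y'}\Big)\prod_{\text{jumps}}\lambda_{y'} . \tag{9}
$$

In this formula $\lambda$ at time $s$ is conditioned only on the trajectory since time 0. By stationarity and bounded martingale convergence, the effect of this truncation on $\langle\ln\lambda_{y'}\rangle=\mathbb E\sum_{y'}\phi(\lambda_{y'})$ vanishes as $s\to\infty$. Also $\mathbb E\sum_{y'}\lambda_{y'}=\langle1\rangle$. The entropy rate $\mathcal H\equiv-\lim_{t\to\infty}t^{-1}\mathbb E\ln p$ of the sensor therefore equals $\langle1-\ln\lambda_{y'}\rangle$. This gives (compare Appendix B of [6])

$$
\mathcal T=\mathcal H+\langle\ln w^x_{yy'}-1\rangle . \tag{10}
$$

## III. The time-reversed sensor

The reversed process $(x_{-t},y_{-t})$ is a stationary Markov process with the same distribution $P$. Each sensor jump $y\to y'$ becomes a jump $y'\to y$, whose rate is

$$
v^x_{y'y}=\frac{P(x,y)}{P(x,y')}\,w^x_{yy'} . \tag{11}
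$$

Likewise, the signal jumps from $x'$ to $x$ at rate $P(x,y)w^{xx'}/P(x',y)$. These signal rates may depend on $y$, but they are irreducible for each fixed $y$. Equations (7)–(10) did not use the absence of feedback, so they also hold for the reversed process. We mark its quantities by a dagger and keep $\langle\cdot\rangle$ for averages over the original jumps.

By Eqs. (3) and (11),

$$
l=\Big\langle\ln\frac{w^x_{yy'}}{v^x_{y'y}}\Big\rangle=\Big\langle\ln\frac{v^x_{yy'}}{w^x_{y'y}}\Big\rangle . \tag{12}
$$

A sensor trajectory has the same density as its mirror image has in the reversed process, so $\mathcal H^\dagger=\mathcal H$. Equations (10), (4) and (12) now give

$$
\mathcal T^\dagger=\mathcal H+\langle\ln v^x_{y'y}-1\rangle=\mathcal T-l, \tag{13}
$$

$$
\sigma^\dagger=\Big\langle\ln\frac{v^x_{y'y}}{v^x_{yy'}}\Big\rangle=\sigma-2l . \tag{14}
$$

In particular, $\mathcal T^\dagger\ge0$ is the inequality $C\le1$.

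## IV. Tradeoff between capacity and efficiency

### A. Four-state model

An example shows the mechanism. Let $x,y\in\{0,1\}$. The signal flips at rate 1. The sensor flips toward the signal at rate $a$ and away from it at rate $b$, where $a>b>0$. Agreement is then more likely than disagreement by the factor $r=(1+a)/(1+b)$. Equations (3) and (4) give $l>0$ and $\eta=\ln r/\ln(a/b)$.

The reversed sensor flips at rate $a/r$ when it agrees with the signal and at rate $br$ when it does not. For $ab=1$ we have $r=a$, so both rates equal 1 and the reversed sensor ignores the signal. Then $\mathcal T^\dagger=0$, so $C=1$, while $\eta=1/2$. The constant in the tradeoff is therefore sharp.

### B. General proof

For every process of Sec. II A we prove that

$$
C=1\quad\Longrightarrow\quad\sigma=2l+\tilde\sigma\quad\Longrightarrow\quad\eta\le\frac12 . \tag{15}
$$

Consider the reversed process, and observe that the past of the sensor never rules out a signal state. Let $R_\tau$ be the event that the sensor is at rest during $[t-\tau,t]$. Almost surely $R_\tau$ occurs for some rational $\tau>0$, and on this event

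$$
\pi^\dagger(x)=\frac{\mathcal P^\dagger(x_t=x,\,R_\tau\,|\,Y_{t-\tau})}{\mathcal P^\dagger(R_\tau\,|\,Y_{t-\tau})}>0\qquad\text{for all }x. \tag{16}
$$

The numerator is positive because the signal can move from any state to $x$ while the sensor waits.

Now let $C=1$. Then $\mathcal T^\dagger=0$ by Eq. (13). By Eq. (16) and the equality case of Eq. (8), the reversed rates $v^x_{y'y}$ do not depend on $x$. Multiplying Eq. (11) by $P(x,y')$ and summing over $x$ identifies them as $v_{y'y}=j_{yy'}/P(y')$. Equations (14), (2) and (5) yield

$$
\sigma-2l=\sigma^\dagger=\Big\langle\ln\frac{j_{yy'}\,P(y)}{j_{y'y}\,P(y')}\Big\rangle=\tilde\sigma\ge0 . \tag{17}
$$

Since $l=\mathcal T>0$, this proves Eq. (15).

The bound $\eta\le1/2$ also holds for a reducible signal. In the steady state such a signal stays in one irreducible class $c$. Equations (13) and (14) are unchanged, and Eq. (16) holds for every $x$ in each class of positive conditional probability. Hence $v^x_{y'y}$ depends on $x$ only through $c$. Equation (17), with $(c,y)$ in place of $y$, again gives $\sigma\ge2l$.

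### C. Equivalent forms of maximal capacity

The other characterizations of $C=1$ in [1] were not needed above, but they follow quickly. For an irreducible signal these four conditions are equivalent:

1. $l=\mathcal T$.
2. The reversed rates $v^x_{y'y}$ do not depend on $x$.
3. $x_t$ and $Y_t$ are independent given $y_t$, that is, $H[x_t|y_t]=H[x_t|Y_t]$.
4. $l=\overline{\mathcal T}$, where $\overline{\mathcal T}\equiv\langle\ln(w^x_{yy'}/\overline w_{yy'})\rangle$.

We showed that 1 implies 2. Conversely, 2 gives $\mathcal T^\dagger=0$ and hence 1.

The law of $Y_t$ given $(x_t,y_t)$ is the law of the reversed sensor started from $(x_t,y_t)$. Under 2 this law does not depend on $x_t$, which is 3. Conversely, 3 implies 2 because this law determines the initial jump rates.

Finally, put $\overline v_{y'y}\equiv\sum_xP(x|y')v^x_{y'y}=j_{yy'}/P(y')$. Equations (12) and (2) give

$$
\overline{\mathcal T}-l=\Big\langle\ln\frac{v^x_{y'y}}{\overline v_{y'y}}\Big\rangle
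=\sum_{y\ne y'}P(y')\Big[\sum_xP(x|y')\,\phi(v^x_{y'y})-\phi(\overline v_{y'y})\Big]. \tag{18}
$$

By strict convexity this vanishes exactly under 2.

## V. Conclusion

For a finite stationary system with an irreducible signal, maximal sensory capacity means that the sensor evolves autonomously in reversed time. Its entropy production in reversed time is $\sigma-2l$, which accounts for the constant 1/2. The same picture identifies the case of equality. By Eqs. (17) and (5), a sensor with $C=1$ has $\eta=1/2$ exactly when its own fluxes obey detailed balance, $j_{yy'}=j_{y'y}$.

## Appendix A: Countable state spaces

Let the state spaces be countable, with $l$, $\sigma$, $\tilde\sigma$ and $\overline{\mathcal T}$ given by their jump averages. Assume that the mean number of jumps per unit time is finite and that

$$
\big\langle|\ln w^x_{yy'}|+|\ln w^x_{y'y}|+|\ln P(x,y)|+|\ln P(x,y')|\big\rangle<\infty . \tag{A1}
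$$

The reversed process satisfies the same conditions. Since $P(x,y)\le P(y)\le1$ and $P(x,y)w^x_{yy'}\le j_{yy'}\le\langle1\rangle$, all history-independent averages above converge absolutely. Sections III and IV then apply unchanged, with condition 3 read as conditional independence. Only the two limits in Sec. II C need another look.

*Long histories.* Fix $y$ and $y'$, and consider $\mathbb E[\mathbf 1_{y_t=y}\,\phi(\lambda_{y'})]$ with $\lambda$ conditioned on the last $s$ time units. By Jensen's inequality it is at most its value for the full past. By martingale convergence and Fatou's lemma it tends to that value as $s\to\infty$.

It also lies between $P(y)\phi(\overline w_{yy'})$ and $\sum_xP(x,y)\phi(w^x_{yy'})$. Both bounds are absolutely summable over $y,y'$, so the limit passes through the sum. These bounds and Jensen's inequality for $\max(\phi,0)$ show that $\langle|\ln\lambda_{y'}|\rangle$ is bounded uniformly in $s$.

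If $H[y_t]$ is infinite, define $\mathcal H$ with $p/P(y_0)$ in place of $p$. The equality $\mathcal H^\dagger=\mathcal H$ still holds, because Eq. (2) gives $\mathbb E\ln[P(y_t)/P(y_0)]=0$.

*Short time steps.* Let $a_{y'}$ and $b_{y'}$ be the probabilities of $y_{t+dt}=y'$ given $(x_t,Y_t)$ and given $Y_t$, respectively. For $y'\ne y_t$ we have $a_{y'}/dt\to w^{x_t}_{y_ty'}$ pointwise, and $\mathbb E\sum_{y'}a_{y'}/dt\le\langle1\rangle$. By Scheffé's lemma the convergence holds in $L^1$, so $b_{y'}/dt\to\lambda_{y'}$ in $L^1$ as well.

The mutual information in Eq. (7) is the mean of the sum, over all outcomes, of the nonnegative terms $a\ln(a/b)-a+b$. Fatou's lemma therefore shows that the lower limit in Eq. (7) is at least $\langle\ln(w^x_{yy'}/\lambda_{y'})\rangle$.

Conversely, this mutual information is at most the one between the two trajectories on $[t,t+dt]$, given $Y_t$. The latter is the mean log ratio of the path densities built from $w$ and from $\lambda$, which equals $dt\,\langle\ln(w^x_{yy'}/\lambda_{y'})\rangle$. This proves Eq. (7). For the reversed process only the jump average is used, so no such limit is needed.

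## Appendix B: Langevin equations

Consider a stationary, nonexplosive solution of

$$
\dot x=g(x)+\xi^{\rm x},\qquad \dot y=f(x,y)+\xi^{\rm y}, \tag{B1}
$$

where $x$ and $y$ may be vectors. The two white noises are independent and have constant nonsingular diffusion matrices. After a linear change of each variable, the noise components are independent with correlation $2\delta(t-t')$.

Assume that the drifts are smooth and that the stationary densities $\rho(x,y)$ and $\rho(y)$ are smooth and positive. Assume also that $x$, $y$, $f$, $g$, $\ln\rho(x,y)$, $\ln\rho(y)$ and $\nabla\ln\rho(x,y)$ have finite second moments. The linear models of [1] meet these conditions.

Put $k\equiv\nabla_y\ln\rho(x,y)$, $u\equiv f-k$ and $\hat f\equiv\mathbb E[f|Y_t]$. The three rates are given by their standard continuum expressions [1,9],

$$
l=\mathbb E[u\cdot k],\qquad \sigma=\mathbb E[u\cdot f],\qquad \mathcal T=\tfrac14\mathbb E|f-\hat f|^2 . \tag{B2}
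$$

The counterpart of Eq. (2) is $\mathbb E[u\cdot\nabla\ln\rho(y)]=0$. It follows by testing the stationary Fokker–Planck equation with $\ln\rho(y)$ times a cutoff. The moment conditions allow the cutoff to be removed.

The reversed process is a diffusion with the same noise, whose drift is $2\nabla\ln\rho(x,y)$ minus the original drift [14]. Thus $f=k+u$ becomes $f^\dagger=k-u$, and $u^\dagger=-u$.

Let $p$ be the density of the sensor trajectory relative to Brownian motion of the same noise strength, started from Lebesgue measure. The innovation theorem and Girsanov's formula [15] give the counterpart of Eq. (9),

$$
\mathbb E\ln p=\mathbb E\ln\rho(y)+\frac14\int_0^t\mathbb E|\hat f|^2\,ds, \tag{B3}
$$

where $\hat f$ is conditioned on the trajectory since time 0. The reference measure is invariant under time reversal. Dividing by $t$ and letting $t\to\infty$, martingale convergence in $L^2$ gives $\mathbb E|\hat f|^2=\mathbb E|\hat f^\dagger|^2$. Hence

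$$
\mathcal T-\mathcal T^\dagger=\tfrac14\mathbb E\big(|k+u|^2-|k-u|^2\big)=l,\qquad
\sigma^\dagger=\mathbb E[u\cdot(u-k)]=\sigma-2l . \tag{B4}
$$

Given its past up to time $t-1$, the reversed process on $[t-1,t]$ has the same null sets as a pair of independent Brownian motions. This is Girsanov's theorem for a continuous drift without explosion. The signal therefore has an almost everywhere positive density given the past of the sensor, as in Eq. (16).

If $C=1$, then $\mathcal T^\dagger=0$, so $f^\dagger=\hat f^\dagger$ almost surely. By this positivity and by continuity, $f^\dagger$ does not depend on $x$. Averaging $f^\dagger=k-u$ at fixed $y$ gives $f^\dagger=\nabla\ln\rho(y)-\overline u$, where $\overline u\equiv\mathbb E[u|y]$. Therefore

$$
\sigma-2l=-\mathbb E[\overline u\cdot f^\dagger]=\mathbb E|\overline u|^2\ge0, \tag{B5}
$$

and again $\eta\le1/2$.
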